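# Closed-Loop Motion Planning Without Preview: A Sharp Smoothness Threshold for Differentially Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying optimization has been proposed as a way to merge motion planning and control into one closed loop. With bounded actuators the optimizer generally cannot be tracked exactly, so the relevant benchmark is the best safe trajectory that a planner could compute knowing the whole future. We determine how much smoothness a controller without preview needs to meet this benchmark. We consider a flat system of order $k$ and a strongly convex program on a compact workspace, with uniformly strictly feasible convex inequality constraints and $r$ bounded time derivatives. Suppose that $r\ge 2k$ and that the bound $U$ on the $k$th output derivative is large enough. We construct causal controllers that, from a safe start, never violate a constraint and use at most $(1+\delta)U$. After a start-up interval, they are within a factor $1+\delta$ of every clairvoyant plan on every instance, up to an arbitrarily small additive term. One controller achieves this locally in time, and another for the integral cost. For $r>2k$, a version near closely trackable optimizers holds under compact state and input constraints that are convex in the highest derivative. The threshold is sharp: for $r<2k$, no safe deterministic causal controller with a uniform actuator bound, however large, is within a constant factor in objective gap. For $k\le r<2k$, the fraction of a given planned convergence rate that can be guaranteed is exactly $r/(2k)$.

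## I. Introduction

Robotic systems usually separate planning from control. A planner computes a trajectory from a forecast of the environment, and a controller follows it. Zheng, Simpson-Porco and Mallada [1], [2] proposed to remove this separation. They encode the task as a time-varying optimization (TV-O) problem and use differential flatness to steer the output to its minimizer $y^*(t)$, with only causal access to the problem data.

Their convergence theorems allow unlimited actuation and enforce the constraints asymptotically. Input limits, safety during transients and integral objectives are left open in [1]. These are the features that normally make a planner necessary. When a constraint becomes active, $y^*$ typically has a corner, and a system with bounded acceleration must start turning before the corner arrives.

This leads to the question behind the proposal: *under actuator limits and hard constraints, how much is lost by giving up the planner?* We compare the closed loop, on each instance, with every trajectory that a clairvoyant planner could execute on that instance. The answer depends on whether the data have at least twice as many bounded time derivatives as the order of the system.

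#### Contributions

All results concern strongly convex programs with uniformly strictly feasible convex inequality constraints and $r$ bounded time derivatives (Assumptions 1–3), and an exact plant model of order $k$.

- *Closed Loops That Match the Planner.* For $r\ge2k$ and a sufficiently large bound $U$ on $y^{(k)}$, we give controllers that continue a safe start-up segment safely for all time with bound $(1+\delta)U$. They then match every plan within a factor $1+\delta$ and a prescribed additive tolerance, locally in time or in integral cost (Theorem 5). The local design also inherits the best exponential rate of any plan without knowing it (Corollary 7). Only past samples of the data are used.
- *State and Input Constraints.* For $r>2k$, the same holds for compact physical constraints of any size that are convex in $y^{(k)}$, enlarged by an arbitrarily small amount. Here the start-up segment and at least one plan must be close to optimal (Theorem 6).
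- *A Sharp Threshold.* For $r<2k$, no safe deterministic controller with a uniform actuator bound achieves any constant factor in objective gap, even for planar quadratic programs (Theorem 8). For $k\le r<2k$, a given planned rate $\beta$ becomes exactly $\beta r/(2k)$ in the worst case (Proposition 2). Moving constraints cause the factor two: if only the objective moves, $k$ derivatives suffice under a Lipschitz condition (Proposition 1).

#### Other related literature

**Time-varying optimization** bounds the distance to the instantaneous optimizer [3], [4]. Predicting the problem by polynomial extrapolation is taken from [5], and worst-case lower bounds for first-order methods appear in [6]. These works do not compare against the best trajectory that a given actuator can execute.

**Safe online control** combines online optimization with reference governors [7] or barrier functions [8] to enforce time-invariant constraints at all times. The benchmark there is the optimal steady state.

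**Competitive control** does compare against the clairvoyant optimum. Constant ratios without predictions are known for classes of unconstrained linear systems [9], and ratios tending to one are known with long exact predictions [10]. The closest result we know is [11], which bounds the regret of constrained nonlinear predictive control in terms of given prediction errors. It requires assumptions on the active constraints near the optimal trajectory. We use no supplied predictions and make no assumption on active sets. Averaging overlapping plans goes back to [12], and trading extra resources for clairvoyance to [13].

**Smooth selection** asks for a smooth function with values in given convex sets, all known in advance [14]. Our choice of a local time scale and our patching of local plans are causal versions of the Calderón–Zygmund and Whitney [15] constructions used there. Restoring feasibility by moving toward a strictly feasible point is classical [16]. So is the non-Lipschitz behavior of minimizers under dependent constraint gradients [17], which motivates our lower bound.

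#### Outline of the paper

Sections II and III describe the plant and the problem. Section IV builds the controllers and Section V gives their guarantees. Section VI treats data below the threshold. Section VII concludes, and the longer proofs are in the Appendix.

#### Notation

We write $[p]=\{1,\dots,p\}$ and use the Euclidean norm. The *jet* of $y$ is $y^{[k]}=(y,\dot y,\dots,y^{(k)})$. A *curve* is a map from an interval to $\mathbb R^m$ with locally Lipschitz derivative of order $k-1$. Statements about $k$th derivatives hold almost everywhere. For a function $\ell(y,t)$ and a curve $w$, put $\ell_w(t)=\ell(w(t),t)$.

## II. Differential Flatness and Admissible Motion

The plant is differentially flat [18] of order $k\ge1$. After a dynamic extension if needed, its state and input are given by a flat output $y\in\mathbb R^m$ through

$$x=\varphi(y^{[k-1]}),\qquad u=\alpha(y^{[k]}).\tag{1}$$

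We assume that (1) is valid on all jets considered below. Designing an input is then the same as designing a curve with the correct initial jet.

Fix a compact convex workspace $Y\subset\mathbb R^m$. The capabilities of the plant are described by a set $\mathcal A\subset Y\times\mathbb R^{mk}$ of jets $\xi=(\xi_0,\dots,\xi_k)$. A curve $w$ is *admissible* if $w^{[k]}\in\mathcal A$ almost everywhere. We treat two kinds of sets. The first bounds the highest derivative:

$$\mathcal A_U=\{\xi:\ \xi_0\in Y,\ \|\xi_k\|\le U\}.\tag{2}$$

The second kind, called *physical*, consists of the compact sets $\mathcal A$ whose sections with $(\xi_0,\dots,\xi_{k-1})$ fixed are convex. For these, $U>0$ denotes a bound on $\|\xi_k\|$ over $\mathcal A$. Convex input constraints give convex sections whenever $\alpha$ is affine in $y^{(k)}$. The state constraints may be nonconvex.

## III. Problem Statement

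An *instance* consists of continuous functions $f_0,\dots,f_p:Y\times\mathbb R\to\mathbb R$. It defines

$$y^*(t)=\arg\min_{y\in Y}\ f_0(y,t)\quad\text{s.t.}\quad f_i(y,t)\le0,\ i\in[p],\tag{3}$$

with optimal value $f^*(t)$. The positive constants below are known to the controller.

**Assumption 1 (Convexity).** For all $t$, each $f_i(\cdot,t)$ is convex, $f_0(\cdot,t)$ is $\mu$-strongly convex, and $\max_Yf_0(\cdot,t)-\min_Yf_0(\cdot,t)\le G$.

**Assumption 2 (Strict feasibility).** For all $t$, some $y_{\rm s}(t)\in Y$ satisfies $f_i(y_{\rm s}(t),t)\le-\rho$ for all $i\in[p]$.

**Assumption 3 (Smoothness of order $r$).** For an integer $r\ge1$, each $f_i(y,\cdot)$, $i=0,\dots,p$, is of class $C^r$, with $|\partial_tf_i|\le B$ and $|\partial_t^rf_i|\le B$.

The inequality-constrained problems of [1] satisfy Assumptions 1 and 2 when $Y$ is a large ball. Assumption 3 makes smoothness in time quantitative. No differentiability in $y$ is needed.

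A curve $w$ in $Y$ is *$b$-safe* if $f_i(w(t),t)\le b$ for all $i\in[p]$ and all $t$ in its domain. It is *safe* if it is $0$-safe. A **plan** is a safe admissible curve. Plans may depend on the entire instance and may start from any state.

Let $\Lambda=G/\rho$ and $f_+=\max\{0,f_1,\dots,f_p\}$. The **loss** $\ell$ is either one of

$$g(y,t)=f_0(y,t)+\Lambda f_+(y,t)-f^*(t),\qquad \tfrac\mu2\|y-y^*(t)\|^2 .\tag{4}$$

Along a safe curve, $g$ is the objective gap.

Some initial states lead to unavoidable violations. We therefore assume that the controller receives a **start-up segment** $w_{-1}$, which is a plan on an interval $[0,T_0]$ issuing from the initial state. The length $T_0>0$ is arbitrary. For $\mathcal A_U$, resting at $y_{\rm s}(0)$ for a time $\rho/B$ is such a segment.

A **causal controller** is a deterministic rule that maps an instance and a start-up segment to a curve $y$ on $[0,\infty)$ with $y^{[k-1]}(0)=w_{-1}^{[k-1]}(0)$. The restriction of $y$ to $[0,t]$ may depend only on $w_{-1}$ and on the functions $f_i(\cdot,s)$ with $s\le t$. This includes data from before time $0$.

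### A. Example #1: Double Integrator

Take $k=2$ and $Y=[-2,2]$, and minimize $\frac12(y-\sin t)^2$ subject to $y\le0$. Then $y^*(t)=\min\{\sin t,0\}$. At $t=2\pi n$, the second difference of $y^*$ with a small step $h$ has modulus $\sin h$. That of a curve with $|\ddot y|\le U$ has modulus at most $Uh^2$. Hence

$$\limsup_{t\to\infty}|y(t)-y^*(t)|\ge\tfrac14(\sin h-Uh^2)>0 .$$

Convergence to $y^*$ thus requires unbounded input, even with analytic data and full preview. This is why we compare with plans.

### B. Example #2: Wheeled Mobile Robot

For the unicycle in [1], the flat output is the position. Limits on speed, tangential acceleration and turning rate give

$$\mathcal A=\big\{(y,v,a):\ y\in Y,\ v_{\min}\le\|v\|\le v_{\max},\ |v^{\mathsf T}a|\le a_{\max}\|v\|,\ |\det(v,a)|\le\omega_{\max}\|v\|^2\big\}.$$

For $v_{\min}>0$ this set is physical, although it is not convex. A small neighborhood of it avoids the singularity of (1) at zero speed.

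### C. Key Features

Over a horizon $h$, the actuators can correct a position error of order $Uh^k$. By strong convexity, they can therefore switch between any two plans whose losses are small compared with $\mu U^2h^{2k}$. Over the same horizon, extrapolation predicts the constraints to order $h^r$, and a safety margin of that size costs order $h^r$ in loss. Comparing $h^r$ with $U^2h^{2k}$ suggests the threshold $r=2k$.

The right horizon depends on the loss of the best plan, which is unknown and varies in time. A horizon that is too long wastes accuracy, and one that is too short leaves no time to maneuver. The controller below selects it online.

## IV. A Planning Framework Without Preview

Assumptions 1–3 hold throughout this section. Fix $\delta\in(0,1]$ and put

$$\varepsilon=\delta/100,\qquad K=4(1+\Lambda)/\varepsilon .$$

### A. Local Plans

**Lemma 1 (Prediction of the loss).** *Both losses are continuous, convex in $y$, at least $\frac\mu2\|y-y^*(t)\|^2$ on $Y$, and at most $G$ at feasible points. Let $\tau\in\mathbb R$, $L>0$ and $b\ge BL^r$. The data at the times $\tau-jL$, $0\le j<r$, determine Borel functions $\hat f_i$ and $\hat\ell\ge0$ on $Y\times[\tau,\tau+L]$ with*

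$$|\hat f_i-f_i|\le b,\qquad|\hat\ell-\ell|\le\varepsilon\ell+Kb .\tag{5}$$

*Proof.* See Appendix A. ∎

A *window cost* $N$ on a compact interval $Q$ is either the supremum over $Q$, or the mean over $Q$ after multiplication by a weight with values in $[0,2]$.

Given $Q\subset[\tau,\tau+L]$, a window cost $N$ and a tolerance $b\ge BL^r$, the **local planner** is run at time $\tau$. It minimizes $N(\hat\ell_w)$, to within $Kb$, over admissible curves $w$ on $Q$ with $\hat f_i(w(t),t)\le2b$ for $i\in[p]$. It returns $w$ and $V=N(\hat\ell_w)$, or $V=\infty$ if no such curve exists. All choices follow a fixed rule.

**Lemma 2 (Accuracy of the local planner).** *If $V<\infty$, then $w$ is $3b$-safe and $(1-\varepsilon)N(\ell_w)\le V+2Kb$. If $z$ is admissible and $b$-safe on $Q$, then $V\le(1+\varepsilon)N(\ell_z)+3Kb$, and*

$$N(\ell_w)\le(1+3\varepsilon)N(\ell_z)+6Kb .\tag{6}$$

*Proof.* By (5), $w$ is $3b$-safe and $z$ is a candidate. The cost $N$ is monotone and sublinear with $N(1)\le2$. Applying it to (5) gives the two bounds involving $V$. They imply (6) because $\varepsilon\le1/100$. ∎

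### B. Blending

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

**Lemma 3 (Blending nearby curves).** *For each $\omega>0$ there is $\nu=\nu(k,\omega)>0$ with the following property. Let $I=[\tau,\tau+\Delta]$ with $\Delta\le1$. Let $w,w'$ be curves on $I$ with $k$th derivatives bounded by $U$ and*

$$\frac1\Delta\int_I\|w-w'\|^2\le\nu U^2\Delta^{2k}.$$

*Put $\theta(t)=\chi((t-\tau)/\Delta)$ and $y=(1-\theta)w+\theta w'$. Then, on $I$,*

$$\|w^{[k-1]}-w'^{[k-1]}\|\le\omega U,\qquad\|y^{[k]}-(1-\theta)w^{[k]}-\theta w'^{[k]}\|\le\omega U .$$

*Proof.* See Appendix B. ∎

We choose $\omega>0$ with the following property.

**(P)** If two jets lie within $\omega U$ of $\mathcal A$ and their first $k$ blocks differ by at most $\omega U$, then every point within $\omega U$ of the segment joining them lies within $\delta U$ of $\mathcal A$.

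For the convex set $\mathcal A_U$, take $\omega=\delta/2$. For a physical set, suppose that (P) failed along a sequence $\omega\to0$. Compactness would give two jets in $\mathcal A$ with equal first $k$ blocks whose segment leaves $\mathcal A$. This contradicts the convexity of the sections.

### C. The Controller

With $\nu$ from Lemma 3, define

$$\kappa=\frac{\varepsilon\nu}{640\cdot8^{2k}},\qquad\eta(h)=\kappa\mu U^2h^{2k},\qquad b(h)=B(11h)^r,\qquad\bar b(h)=3b(4h).\tag{7}$$

For $\mathcal A_U$ put $\bar\lambda=1$. For a physical set put $\bar\lambda=\min\{1,\omega U/R\}$, where $R=1+\max_{\mathcal A}\|\xi\|+\max_Y\|y\|$. The design uses a largest time scale $\bar h>0$ subject to three conditions, which are verified in the proofs of Theorems 5 and 6.

- **(C1)** $\bar h\le\min\{1,\,T_0/8,\,\rho/(6B)\}$ and $6\bar b(\bar h)/\rho\le\bar\lambda$.
- **(C2)** $7K\bar b(h)\le\varepsilon\,\eta(h/2)$ for $0<h\le\bar h$.
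- **(C3)** The start-up segment has loss at most $\eta(\bar h)$, and every interval of length $3\bar h$ in $[0,\infty)$ carries a plan with loss at most $\eta(\bar h)$.

The designer also selects a positive nonincreasing tolerance $\zeta(t)$, which may decay as fast as desired. Set

$$h_{\min}(t)=\inf_{s\ge0}\Big[\min\{\bar h/2,\ \eta^{-1}(\zeta(s))\}+|t-s|/8\Big].$$

This function is positive, $\frac18$-Lipschitz and at most $\bar h/2$, and $\eta(h_{\min})\le\zeta$.

There are two designs, called *local* and *integral*. They differ only in their window costs.

**Step 1: Probes.** A probe is a pair $(s,h)$ with $h\in\{\bar h,\bar h/2,\bar h/4,\dots\}$ and $s\in\{0,h,2h,\dots\}$. Its window is $Q=[s,s+3h]$. Its cost $N_Q$ is the supremum over $Q$ in the local design and the unweighted mean in the integral design. The probe runs the local planner with $\tau=s-8h$, $L=11h$ and tolerance $b(h)$. It is *flagged* if $V>2\eta(h)$.

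**Step 2: Horizon.** Define

$$H(t)=\max\Big\{\frac{\bar h}2-\frac t8,\ \ h_{\min}(t),\ \ \sup_{(s,h)\text{ flagged}}\Big(h-\frac{|t-s|}8\Big)\Big\}.\tag{8}$$

A flag announces a difficult window, and (8) lengthens the horizon gradually before it arrives. Put $t_0=0$, $H_n=H(t_n)$, $t_1=H_0$ and $t_{n+2}=t_{n+1}+H_n$. Write $\Delta_n=t_{n+1}-t_n$ and $W_n=[t_n,t_{n+2}]$.

On $[t_n,t_{n+1}]$, let $\theta_n(t)=\chi((t-t_n)/\Delta_n)$ and $\theta_{n-1}=1-\theta_n$, with all other weights zero. For $n\ge0$, the weight $\theta_n$ is supported in $W_n$.

**Step 3: Replanning.** Let $N_n$ be the supremum over $W_n$ in the local design, and the mean over $W_n$ with weight $\theta_n+\varepsilon$ in the integral design. At time $t_n$, run the local planner on $W_n$ with cost $N_n$, $L=3H_n$ and tolerance $\bar b(H_n)$. Move its output $\tilde w_n$ toward a strictly feasible point, selected from the data at time $t_n$:

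$$w_n=(1-\lambda_n)\tilde w_n+\lambda_n\,y_{\rm s}(t_n),\qquad\lambda_n=6\bar b(H_n)/\rho .\tag{9}$$

**Step 4: Execution.** On $[t_n,t_{n+1}]$, apply

$$y=\theta_{n-1}w_{n-1}+\theta_nw_n,\qquad u=\alpha(y^{[k]}).\tag{10}$$

**Lemma 4 (Well-posedness and safety).** *Under (C1)–(C3), both designs are well-defined causal controllers. The output is safe and $\operatorname{dist}(y^{[k]},\mathcal A)\le\delta U$. Moreover:*

1. *$H\le\bar h/2$, $|W_n|\le3H_n$, and $H\ge H_n/2$ on $W_n$.*
2. *If $(s,h)$ is flagged, every plan $z$ on its window $Q$ has $N_Q(\ell_z)>\eta(h)$.*
3. *For $n\ge0$, every plan $z$ on $W_n$ satisfies*

$$N_n(\ell_{w_n})\le(1+3\varepsilon)N_n(\ell_z)+\varepsilon\,\eta(H_n/2).\tag{11}$$

*Proof.* See Appendix C. ∎

## V. Matching the Clairvoyant Planner

Part 3 of Lemma 4 says that replanning loses only a small fraction of $\eta(H)$. Part 2 says that, when flags make $H$ large, every plan pays at least $\eta(H)$ nearby. Together they give the main result.

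**Theorem 5 (Closed-loop planning with a bounded $k$th derivative).** *Let Assumptions 1–3 hold with $r\ge2k$, and let $\delta\in(0,1]$. There are constants $c=c(k,\delta)>0$ and $U_0=U_0(k,r,\delta,\mu,G,\rho,B,T_0)$ such that the following holds for $\mathcal A=\mathcal A_U$ with $U\ge U_0$, for either loss and any positive nonincreasing $\zeta$.*

*Choose $\bar h$ by $\eta(\bar h)=G$. For every instance and start-up segment, both designs are safe for all $t\ge0$ and satisfy $\|y^{(k)}\|\le(1+\delta)U$. In addition:*

*(i) In the local design, for every plan $z$ on $[0,\infty)$ and every $t\ge T_0$,*

$$\ell_y(t)\le(1+\delta)\sup_{s\ge0}\big[\ell_z(s)-c\mu U^2|s-t|^{2k}\big]+\zeta(t).\tag{12}$$

*(ii) In the integral design, for every $T\ge T_0$ and every plan $z$ on $[0,T+T_0]$,*

$$\int_{T_0}^{T}\ell_y\le(1+\delta)\int_0^{T+T_0}\ell_z+\int_0^{T+T_0}\zeta .\tag{13}$$

*Proof.* See Appendix D. ∎

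The constants do not depend on the dimension $m$ or on the number of constraints $p$.

**Remark 1 (The local benchmark).** The supremum in (12) ignores a loss $\ell_z(s)$ once $|s-t|^{2k}$ exceeds $\ell_z(s)/(c\mu U^2)$. Up to constants, this is the time needed to travel the distance $\sqrt{\ell_z(s)/\mu}$. The supremum cannot be replaced by $\ell_z(t)$. In Example #1, some constant plan has zero loss at any given time, yet no curve with bounded acceleration has loss tending to zero.

One more derivative removes the need for strong actuators, provided the optimizer can be tracked closely.

**Theorem 6 (Closed-loop planning with state and input constraints).** *Let Assumptions 1–3 hold with $r>2k$, let $\mathcal A$ be physical, and let $\delta\in(0,1]$. There are $\bar h,\eta_0,c>0$, depending only on $\mathcal A,Y,U,k,r,\delta,\mu,G,\rho,B,T_0$, with the following property.*

*Suppose that the start-up segment and at least one plan on $[0,\infty)$ have loss at most $\eta_0$. Then both designs are safe for all $t\ge0$ and satisfy $\operatorname{dist}(y^{[k]},\mathcal A)\le\delta U$. The local design satisfies (12) and the integral design satisfies (13), for all plans $z$ as in Theorem 5.*

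*Proof.* Since $r>2k$, conditions (C1) and (C2) hold for small $\bar h$. With $\eta_0=\eta(\bar h)$, the hypothesis gives (C3). Lemma 4 applies, and Appendix D derives (12) and (13) from (C1)–(C3) alone. ∎

The controller is not given the plan in the hypothesis. For the robot of Example #2, the constraints of (3) hold exactly, while the limits on speed, acceleration and turning rate are exceeded by $O(\delta)$.

**Corollary 7 (Inherited convergence rates).** *In the setting of Theorem 5 or 6, use the local design with $\zeta(t)=e^{-t^2}$. For every $\beta\ge0$ and every plan $z$ on $[0,\infty)$,*

$$\limsup_{t\to\infty}e^{\beta t}\ell_y(t)\le(1+\delta)\limsup_{t\to\infty}e^{\beta t}\ell_z(t).$$

*Proof.* Since $\ell_z\le G$, the bracket in (12) is positive only when $|s-t|$ is below a fixed constant. This settles $\beta=0$. Let $\beta>0$, and assume that the right side is finite. Positivity of the bracket then forces $|s-t|^{2k}=O(e^{-\beta t})$, so $e^{\beta(t-s)}\to1$ uniformly over the relevant $s$. ∎

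The goal in [1] is exponential convergence of $y$ to $y^*$. Under the above hypotheses, if any safe admissible trajectory achieves that goal, the local design achieves it at the same rate.

Fewer derivatives are needed when the constraints are fixed, in which case they can be absorbed into $Y$.

**Proposition 1 (Fixed constraints).** *Suppose that $p=0$ and that $\partial_t^rf_0(\cdot,t)$ is $B$-Lipschitz on $Y$ for all $t$. With $b(h)=B^2(11h)^{2r}/\mu$ in (7), Theorem 5 holds for $r\ge k$ and Theorem 6 holds for $r>k$.*

*Proof.* See Appendix E. ∎

**Remark 2 (Implementation).** On a bounded time interval, the controller uses finitely many samples of (3) and finitely many calls to the local planner. It never differentiates the data. Each call is a short-horizon optimal control problem, which costs more than the single linear solve in [1]. We make no claim about computation time, and the constants have not been optimized.

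## VI. Below the Smoothness Threshold

Let $\mathcal P_r$ be the class of instances satisfying Assumptions 1–3 with

$$Y=[-1,1]\times[0,2],\qquad p=2,\qquad\mu=\rho=B=1,\qquad G=5,\qquad y_{\rm s}\equiv(0,2).$$

The start-up segment is the constant curve $(0,2)$. In the next theorem the controller's bound $U'$ may be arbitrarily larger than the planner's bound $U$.

**Theorem 8 (Necessity of $2k$ derivatives).** *Let $1\le r<2k$ and $U,U'>0$. Suppose that a causal controller is safe and satisfies $\|y^{(k)}\|\le U'$ on every instance in $\mathcal P_r$. Then each of the following occurs for some instance in $\mathcal P_r$ and some plan $z$ for $\mathcal A_U$.*

*(i) For any given $\Gamma>0$,*

$$\limsup_{t\to\infty}g_y(t)>\Gamma\sup_{t\ge0}g_z(t),\qquad\liminf_{T\to\infty}\frac1T\int_0^Tg_y>\Gamma\limsup_{T\to\infty}\frac1T\int_0^Tg_z .$$

*(ii) $\limsup_{t\to\infty}\|y(t)-y^*(t)\|\ge\frac32\sup_{t\ge0}\|z(t)-y^*(t)\|>0$.*

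*(iii) If $r\ge k$, then for any given $\beta>0$,*

$$g_z(t)=O(e^{-\beta t}),\qquad\limsup_{t\to\infty}e^{\beta rt/(2k)}g_y(t)>0 .$$

*Proof.* See Appendix F. ∎

The instances are quadratic programs with a fixed objective and two nearly parallel moving half-planes. They are infinitely differentiable, so qualitative smoothness is not enough: the bound on the derivatives matters. The exponent in (iii) is attained.

**Proposition 2 (The optimal rate below the threshold).** *Let Assumptions 1–3 hold with $k\le r<2k$, and fix $U,A,\beta>0$. There are a causal controller and a constant $C$, depending on these numbers, $k$, $Y$, $T_0$ and the constants in the assumptions, with the following property. On every instance that has a plan $z$ for $\mathcal A_U$ with $g_z(t)\le Ae^{-\beta t}$, the output is safe and*

$$\|y^{(k)}\|\le C,\qquad g_y(t)\le Ce^{-\beta rt/(2k)}.$$

*Proof.* See Appendix G. ∎

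For a force-actuated system, $k=2$. Two bounded time derivatives of the data then guarantee half of the planned rate, three guarantee three quarters, and four guarantee all of it when the actuators are sufficiently strong.

## VII. Conclusions and Future Work

For flat systems with a large bound on $y^{(k)}$ and strictly feasible, strongly convex tasks, $2k$ bounded time derivatives make knowledge of the future worth at most a factor $1+\delta$ in actuation and loss. With fewer derivatives, preview can improve the objective gap by an unbounded factor.

We have not treated moving equality constraints, nonconvex moving obstacles, disturbances or measurement noise. The lower bound uses nearly dependent constraints, and we do not know the threshold for moving constraints with uniformly independent active gradients. It would also be useful to obtain the same guarantees from an explicit feedback law as inexpensive as that of [1].

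## Appendix

### A. Proof of Lemma 1

Fix $t$ and $y\in Y$, and let $\lambda=f_+(y)/(f_+(y)+\rho)$. By convexity, $(1-\lambda)y+\lambda y_{\rm s}$ is feasible. Therefore

$$f^*\le f_0(y)+\lambda G\le f_0(y)+\Lambda f_+(y).$$

So $y^*$ minimizes the $\mu$-strongly convex function $f_0+\Lambda f_+$ over $Y$, with value $f^*$. This gives $g\ge\frac\mu2\|y-y^*\|^2$. Compactness of $Y$ and uniqueness of the minimizer give continuity of $f^*$ and $y^*$. At feasible points $g\le G$, which also bounds the second loss.

Let $\hat f_i(y,\cdot)$ be the polynomial of degree less than $r$ that interpolates $f_i(y,\cdot)$ at the sample times. For $t\in[\tau,\tau+L]$, the Lagrange remainder gives

$$|\hat f_i-f_i|\le\frac B{r!}\prod_{j=0}^{r-1}(L+jL)=BL^r\le b .$$

Define $\hat f_+$ from the $\hat f_i$ in the same way as $f_+$, and put $\hat g=\hat f_0+\Lambda\hat f_+-\min_Y(\hat f_0+\Lambda\hat f_+)$. Then $|\hat g-g|\le a$, where $a=2(1+\Lambda)b$. For the first loss take $\hat\ell=\hat g$.

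For the second loss, let $Z(t)$ be the nonempty zero set of $\hat g(\cdot,t)$, and take $\hat\ell=\frac\mu2\operatorname{dist}(y,Z(t))^2$. This is lower semicontinuous because $Z$ has a closed graph. Every $\hat y\in Z(t)$ satisfies $\frac\mu2\|\hat y-y^*\|^2\le g(\hat y,t)\le a$. Hence $|\hat\ell^{1/2}-\ell^{1/2}|\le a^{1/2}$, and

$$|\hat\ell-\ell|\le2\sqrt{a\ell}+a\le\varepsilon\ell+2a/\varepsilon=\varepsilon\ell+Kb .\qquad∎$$

### B. Proof of Lemma 3

Let $v=w'-w$. We claim that for each $\omega'>0$, a sufficiently small $\nu$ ensures

$$\|v^{(j)}\|\le\omega'U\Delta^{k-j}\quad\text{on }I,\qquad0\le j<k .\tag{14}$$

By scaling and taking inner products with unit vectors, it suffices to treat scalar $v$ with $I=[0,1]$ and $U=1$.

If the claim fails, there are functions $v_l$ violating (14) with $|v_l^{(k)}|\le2$ and $v_l\to0$ in $L^2$. Write $v_l=P_l+R_l$, where $P_l$ is the Taylor polynomial of degree $k-1$ at $0$. The derivatives of $R_l$ up to order $k$ are bounded by $2$. Thus the $P_l$ are bounded in $L^2$ and have bounded coefficients. By the Arzelà–Ascoli theorem, a subsequence of $v_l$ converges in $C^{k-1}$. Its limit is zero, a contradiction.

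For $j\le k$, the Leibniz rule gives

$$y^{(j)}-(1-\theta)w^{(j)}-\theta w'^{(j)}=\sum_{i=1}^j\binom ji\theta^{(i)}v^{(j-i)}.$$

By (14), the norm of this sum is at most $C_k\omega'U\Delta^{k-j}\le C_k\omega'U$, where $C_k$ depends only on $k$ and the fixed function $\chi$. Taking $\omega'$ small proves both assertions. ∎

### C. Proof of Lemma 4

*Probes.* By (C2), $7Kb(h)\le\varepsilon\eta(h)$. If a plan on $Q$ has $N_Q(\ell_z)\le\eta(h)$, Lemma 2 gives $V\le2\eta(h)$. This proves part 2. Lemma 2 also shows that an unflagged probe returns an admissible curve $w^\circ$ such that

$$w^\circ\text{ is }3b(h)\text{-safe},\qquad N_Q(\ell_{w^\circ})\le3\eta(h).\tag{15}$$

*Horizon and causality.* By (C3) and part 2, no probe with $h=\bar h$ is flagged. Hence $H\le\bar h/2=H(0)$. By (8), $H$ is $\frac18$-Lipschitz.

A probe can raise $H(t)$ above $h_{\min}(t)$ only if $h>h_{\min}(t)$ and $|t-s|<8h$. There are finitely many such probes, and each uses data only up to time $s-8h<t$. Thus $H(t)$ is known at time $t$. In particular, $W_n$, $\theta_n$ and $N_n$ are known at time $t_n$.

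We next show that

$$H_n/2\le\Delta_n\le2H_n .\tag{16}$$

This holds for $n=0$. If it holds for $n$, the Lipschitz bound gives $\frac34H_n\le H_{n+1}\le\frac54H_n$. Since $\Delta_{n+1}=H_n$, it holds for $n+1$.

Consequently $|W_n|\le3H_n$ and $H\ge\frac58H_n$ on $W_n$, which proves part 1. Since $h_{\min}$ is positive and continuous, $t_n\to\infty$.

*Feasibility of replanning.* Choose a probe scale $h$ with $2H_n\le h<4H_n$, and let $s=h\lfloor t_n/h\rfloor$. The window $Q$ of this probe contains $[t_n,t_n+2h]\supset W_n$. The probe is not flagged, since otherwise (8) would give $H_n\ge7h/8>H_n$. By (15), its curve $w^\circ$ is $\bar b(H_n)$-safe. Lemma 2 now shows that $\tilde w_n$ exists and is $3\bar b(H_n)$-safe.

*Safety and accuracy.* By (C1) and Assumption 3, $f_i(y_{\rm s}(t_n),t)\le-\rho/2$ on $W_n$ for $i\in[p]$. Convexity and (9) give

$$f_i(w_n(t),t)\le3\bar b(H_n)-\lambda_n\rho/2=0 .$$

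So each $w_n$ is safe, and so is the convex combination (10).

The correction (9) increases the loss by at most $\lambda_nG=6\Lambda\bar b(H_n)$. It therefore increases $N_n$ by at most $12\Lambda\bar b(H_n)\le K\bar b(H_n)$. Together with (6) and (C2), this proves (11) for every admissible $\bar b(H_n)$-safe curve $z$ on $W_n$. Part 3 follows.

*Consecutive plans are close.* Apply this form of (11) to $w^\circ$. In the local design it gives $\ell_{w_n}\le4\eta(4H_n)$ on $W_n$. In the integral design, (15) gives $\int_Q\ell_{w^\circ}\le36H_n\eta(4H_n)$, and so

$$\varepsilon\int_{W_n}\ell_{w_n}\le|W_n|\,N_n(\ell_{w_n})\le\big[36(1+3\varepsilon)(1+\varepsilon)+3\varepsilon\big]H_n\eta(4H_n).$$

In both designs, therefore,

$$\int_{W_n}\ell_{w_n}\le40\,\varepsilon^{-1}H_n\,\eta(4H_n).$$

We have $H_n\le2\Delta_n$, and $H_{n-1}=\Delta_n$ for $n\ge1$. Hence the mean losses of $w_n$ and $w_{n-1}$ over $[t_n,t_{n+1}]$ are at most $80\varepsilon^{-1}\eta(8\Delta_n)$. This also holds for $w_{-1}$, whose loss is at most $\eta(\bar h)=\eta(2\Delta_0)$.

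Lemma 1 gives $\|w_n-w_{n-1}\|^2\le\frac4\mu(\ell_{w_n}+\ell_{w_{n-1}})$. By (7),

$$\frac1{\Delta_n}\int_{t_n}^{t_{n+1}}\|w_n-w_{n-1}\|^2\le\frac{640}{\mu\varepsilon}\,\eta(8\Delta_n)=\nu U^2\Delta_n^{2k}.$$

*Actuation.* Each $w_n$ satisfies $\|w_n^{(k)}\|\le U$. For $\mathcal A_U$ it is admissible. For a physical set, (9) moves its jet by at most $\lambda_nR\le\omega U$. Lemma 3 and (P) now give $\operatorname{dist}(y^{[k]},\mathcal A)\le\delta U$.

Finally, $y=w_{n-1}$ near each $t_n$. Thus $y$ is a curve with the required initial jet. ∎

### D. Proof of Theorem 5

*Conditions (C1)–(C3).* Here $\kappa$ depends only on $k$ and $\delta$, and $\bar h=(G/(\kappa\mu U^2))^{1/(2k)}$. So (C1) holds for large $U$. Since $r\ge2k$ and $\bar h\le1$, condition (C2) follows from

$$21\cdot44^r\,4^kKB\le\varepsilon\kappa\mu U^2,$$

which also holds for large $U$. Every plan has loss at most $G=\eta(\bar h)$, and the constant curve $y_{\rm s}(s)$ is a plan on $[s,s+3\bar h]$. This gives (C3).

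Lemma 4 now yields safety and the bound on $y^{(k)}$. The rest of the proof uses only (C1)–(C3).

For $t\ge4\bar h$, the first term in (8) is nonpositive. At such a time, either $\eta(H(t))\le\zeta(t)$, or some flagged probe satisfies

$$h\ge H(t),\qquad|t-s|<8h .\tag{17}$$

*Part (i).* Let $c=\varepsilon\kappa/11^{2k}$, and let $E(t)\ge0$ be the supremum in (12). For every $h>0$,

$$\ell_z(s')\le E(t)+\varepsilon\eta(h)\qquad\text{whenever }s'\ge0,\ |s'-t|\le11h .\tag{18}$$

Let $t\ge T_0$. Then $y(t)$ is a convex combination of points $w_n(t)$ with $n\ge0$ and $t\in W_n$. By Lemma 4, each such window lies within $6H(t)$ of $t$, and $H_n/2\le H(t)$. Convexity, (11) and (18) give

$$\ell_y(t)\le(1+3\varepsilon)E(t)+3\varepsilon\,\eta(H(t)).$$

If a flagged probe satisfies (17), its window lies within $11h$ of $t$. Part 2 of Lemma 4 and (18) then give $\eta(h)<E(t)+\varepsilon\eta(h)$, so $\eta(H(t))\le2E(t)$.

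In all cases $\eta(H(t))\le2E(t)+\zeta(t)$. Hence $\ell_y(t)\le(1+9\varepsilon)E(t)+\zeta(t)$, which implies (12).

*Part (ii).* Let $J$ be the union of the windows $W_n$ that meet $[T_0,T]$. Then $J\subset[4\bar h,\,T+3\bar h/2]$. The weights $\theta_n$ sum to one, and almost every time lies in at most two windows. Multiplying (11) by $|W_n|$ and summing over these windows gives

$$\int_{T_0}^T\ell_y\le\sum_n\int_{W_n}\theta_n\ell_{w_n}\le(1+3\varepsilon)(1+2\varepsilon)\int_J\ell_z+2\varepsilon\int_J\eta(H).\tag{19}$$

We bound the last integral by a Vitali covering argument. Only finitely many flagged probes satisfy (17) for some $t\in J$. Attach to each the interval $[s-8h,s+8h]$. Go through them in order of decreasing $h$, and keep a probe if its interval is disjoint from those already kept.

Every attached interval lies in the concentric triple of a kept interval whose scale $h'$ is at least its own. That triple has length $48h'$. Therefore

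$$\int_J\eta(H)\le\int_J\zeta+\sum_{\rm kept}48h'\,\eta(h').$$

The windows $Q'$ of the kept probes are disjoint and lie in $[0,T+7\bar h]\subset[0,T+T_0]$. Part 2 of Lemma 4 gives $\int_{Q'}\ell_z>3h'\eta(h')$. So the last sum is at most $16\int_0^{T+T_0}\ell_z$.

Substituting in (19) proves (13), since $(1+3\varepsilon)(1+2\varepsilon)+32\varepsilon\le1+\delta$. ∎

### E. Proof of Proposition 1

It suffices to prove (5) for $b\ge q^2/\mu$, where $q=BL^r$. Only the estimate on $\hat\ell$ is needed, since there are no constraints to predict. The remaining proofs then apply with $2r$ as the exponent of $b(h)$.

Apply the Lagrange remainder to $f_0(y,\cdot)-f_0(y',\cdot)$. It shows that $\hat f_0-f_0$ is $q$-Lipschitz in $y$. Thus $F=\hat f_0-\hat f_0(y^*)$ satisfies

$$|F-g|\le q\|y-y^*\|\le\varepsilon g+\frac{q^2}{2\varepsilon\mu},\qquad-\frac{q^2}{2\mu}\le\min_YF\le0 .$$

Since $\hat g=F-\min_YF$, we obtain $|\hat g-g|\le\varepsilon g+b/\varepsilon$.

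A minimizer $\hat y$ of $F$ satisfies $\frac\mu2\|\hat y-y^*\|^2\le q\|\hat y-y^*\|$, and hence $\frac\mu2\|\hat y-y^*\|^2\le2b$. The last paragraph of Appendix A now covers the second loss. ∎

### F. Proof of Theorem 8

Assume first that $k\le r<2k$. In the instances below, all time derivatives of orders $1,\dots,r$ are bounded by $1$. The instances built for $r=k$ therefore also prove (i) and (ii) for smaller $r$.

*The instances.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$. Put

$$C_\psi=\max_{0\le j\le r}\|\psi^{(j)}\|_\infty,\qquad M=\max\{1,\,10\cdot3^kU'\},\qquad\gamma=\frac1{20\cdot4^rC_\psi M}.$$

Choose $D\ge2$ with $MC_\psi/D^k\le U$. For $\beta\ge0$ and $n\ge0$, let

$$\tau_n=\tau_0e^{-\beta n/(2k)},\qquad d_n=M\tau_n^k,\qquad a_n=\gamma\tau_n^{r-k},\qquad\bar t_n=n+\tfrac12 .$$

Since $r<2k$, we can take $\tau_0$ so small that $2D\tau_0\le\frac14$ and $d_n\le a_n/2$ for all $n$. Since $r\ge k$, we also have $a_n\le1/20$.

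Let $\psi_n(t)=\psi((t-\bar t_n)/\tau_n)$. The signs $\sigma_n\in\{\pm1\}$ will be chosen later. The objective is $f_0=\frac12\|y\|^2+y_2$. For $t\in[n,n+1]$, the two constraint functions, indexed by $\sigma=\pm1$, are

$$f_\sigma(y,t)=-a_n\psi\big(4(t-\bar t_n)\big)(d_n+\sigma y_1)+2a_nd_n\psi_n(t)\,\mathbf 1_{\{\sigma=\sigma_n\}}-y_2 .$$

For $t<0$ put $f_\sigma=-y_2$. These functions are smooth. For $1\le j\le r$,

$$|\partial_t^jf_\sigma|\le2\cdot4^rC_\psi\gamma+2C_\psi\gamma M\tau_n^{r-j}\le1 .$$

Also $f_\sigma((0,2),t)\le-1$, and $0\le f_0\le4.5$ on $Y$. So the instance is in $\mathcal P_r$ for every choice of signs.

*The optimizer.* Write $x=\sigma_ny_1$. Where $\psi_n=0$, every point with $|x|\le d_n$ and $y_2=0$ is feasible. Where $\psi_n>0$, the constraints read

$$y_2\ge a_n\big(d_n(2\psi_n-1)-x\big),\qquad y_2\ge a_n(x-d_n).\tag{20}$$

Since $a_n\ge d_n$, the function $\frac12x^2+a_n\max\{0,\,d_n(2\psi_n-1)-x\}$ is minimized at $x^*=d_n\max\{0,2\psi_n-1\}$. This function bounds $f_0$ from below on the feasible set, with equality at $(\sigma_nx^*,0)$. Hence $y^*=(\sigma_nx^*,0)$ and $0\le f^*\le d_n^2/2$.

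*The plan.* On $[n,n+1]$, set

$$z(t)=\Big(\sigma_nd_n\,\psi\big((t-\bar t_n)/(D\tau_n)\big),\ 0\Big).$$

Then $\|z^{(k)}\|\le MC_\psi/D^k\le U$. We have $|z_1|\le d_n$ throughout, and $z=(\sigma_nd_n,0)$ wherever $\psi_n>0$. So $z$ is safe. It vanishes outside an interval of length $4D\tau_n$, and therefore

$$g_z\le d_n^2/2\ \text{ on }[n,n+1],\qquad\int_n^{n+1}g_z\le2D\tau_nd_n^2 .\tag{21}$$

*The signs.* Suppose that $\sigma_0,\dots,\sigma_{n-1}$ have been fixed. They determine the data up to time $\bar t_n-2\tau_n$. By causality, they also determine the Taylor polynomial $P$ of degree $k-1$ of $y_1$ at that time.

Let $I_n=[\bar t_n-\tau_n,\bar t_n+\tau_n]$, and choose $\sigma_n$ so that $\sigma_n\int_{I_n}P\le0$. On $I_n$,

$$|y_1-P|\le U'(3\tau_n)^k\le d_n/10 .$$

So the mean of $x$ over $I_n$ is at most $d_n/10$. On $I_n$ we have $\psi_n=1$, and safety together with (20) gives $g_y\ge a_n(d_n-x)-d_n^2/2$. Consequently

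$$\frac1{2\tau_n}\int_{I_n}g_y\ge\frac9{10}a_nd_n-\frac14a_nd_n\ge\frac12a_nd_n=\frac12\gamma M\tau_n^r .\tag{22}$$

*Part (i).* Take $\beta=0$. By (21) and (22), both ratios are at least $a_0/(2Dd_0)=\gamma\tau_0^{r-2k}/(2DM)$. This exceeds $\Gamma$ for small $\tau_0$.

*Part (ii).* Take $\beta=0$ and use the plan $(z_1/2,\ 2a_0d_0)$. It is safe because the first term of $f_\sigma$ is nonpositive along it. Its distance from $y^*$ is positive and at most $d_0/2+2a_0d_0\le0.6\,d_0$. Each $I_n$ contains a time at which $x\le d_0/10$ while $x^*=d_0$. At that time $\|y-y^*\|\ge0.9\,d_0$.

*Part (iii).* By (21), $g_z(t)=O(e^{-\beta t})$. By (22), $g_y\ge\frac12\gamma M\tau_0^re^{-\beta rn/(2k)}$ somewhere in each interval $[n,n+1]$. ∎

### G. Proof of Proposition 2

Use Steps 2–4 of the local design with $\ell=g$ and $\varepsilon=1/100$, with two changes. Below, $C$ denotes constants with the dependence allowed in the statement.

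First, replace (8) by $H(t)=h_0e^{-\beta t/(2k)}$, where

$$h_0\le\min\{1,\ T_0,\ \rho/(6B),\ k/(4\beta)\},\qquad6\bar b(h_0)\le\rho .$$

This $H$ is $\frac18$-Lipschitz, so (16) still holds.

Second, at time $t_n$ require the candidate curve $w$ to be admissible on all of $[0,t_{n+2}]$ and to satisfy $g_w(t)\le Ae^{-\beta t}$ on $[0,t_n]$. This requirement uses only past data. The plan $z$ meets it, so Lemma 2 still applies to $z$.

As in Appendix C, each $w_n$ is safe on $W_n$, and there

$$g_{w_n}\le2Ae^{-\beta t_n}+7K\bar b(H_n)\le CH_n^r .$$

The last step uses $e^{-\beta t_n}=(H_n/h_0)^{2k}$ and $r<2k$. Also $g_{w_{-1}}\le G$. Convexity now gives safety and the bound on $g_y$.

It remains to bound $y^{(k)}$. Let $v=w_n-w_{n-1}$ with $n\ge2$. On $[t_{n-2},t_{n-1}]$, both $\tilde w_n$ and $\tilde w_{n-1}$ are within $CH_n^k$ of $y^*$, by the added requirement and Lemma 1. The correction (9) moves them by at most $CH_n^r\le CH_n^k$. So $\|v\|\le CH_n^k$ on that interval.

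On $[t_{n-2},t_{n+1}]$ we have $\|v^{(k)}\|\le2U$, and all three steps are comparable to $H_n$. The Taylor polynomial of $v$ of degree $k-1$ at $t_{n-2}$ is therefore bounded by $CH_n^k$ on $[t_{n-2},t_{n-1}]$. Equivalence of norms on polynomials, after rescaling, and the Taylor remainder give

$$\|v^{(j)}\|\le CH_n^{k-j}\quad\text{on }[t_n,t_{n+1}],\qquad0\le j\le k .$$

For $n=0,1$ the same bound follows directly on $[t_n,t_{n+1}]$, since $\|v\|\le\operatorname{diam}Y$ and $\Delta_n=h_0$. Applying the Leibniz rule to (10) gives $\|y^{(k)}\|\le C$. ∎
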